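# On the Chvátal rank of the complete set packing and set partitioning polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Column generation algorithms strengthen set packing and set partitioning formulations with Chvátal–Gomory cuts of rank 1. This paper determines, up to a polynomial factor, the worst-case number of rounds of such cuts needed to reach the integer hull of a formulation with $n$ rows. The answer is $\rho^n$, where $\rho=3/2^{2/3}\approx1.89$. Up to a polynomial factor, this is also the number of bits in the largest facet coefficient of the complete set packing polytope. If each column has at most $k$ ones, for a fixed $k\ge4$, the worst-case rank is $\Omega(n^{k-2}/\log n)$ and $O(n^{k+1}\log n)$.

*Keywords:* Set packing; Set partitioning; Polyhedral combinatorics; Chvátal rank; Facet coefficients

## 1. Introduction

Let $V$ be a set of $n$ rows, and identify a non-zero binary column with the subset of $V$ on which it equals 1. A family $\mathcal F$ of columns defines the linear relaxations

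$$P_\le(\mathcal F)=\Big\{\lambda\in\mathbb R_+^{\mathcal F}:\sum_{S\ni i}\lambda_S\le1\ \ \forall i\in V\Big\},\qquad P_=(\mathcal F)=\Big\{\lambda\in\mathbb R_+^{\mathcal F}:\sum_{S\ni i}\lambda_S=1\ \ \forall i\in V\Big\}.$$

Their integer hulls are the set packing polytope $SPP_\le(\mathcal F)$ and the set partitioning polytope $SPP_=(\mathcal F)$. For the family $\mathcal B$ of all $2^n-1$ columns, they are the *complete* polytopes $CSPP_\le(n)$ and $CSPP_=(n)$.

The *closure* $P'$ of a rational polytope $P$ consists of the points $x\in P$ with $c^Tx\le\lfloor\max_{y\in P}c^Ty\rfloor$ for every integral $c$. Let $P^{(t)}$ be the result of $t$ successive closures. The *Chvátal rank* of $P$ is the least $t$ for which $P^{(t)}$ is the integer hull of $P$. It is always finite [6,19].

If all columns have at most two ones, both relaxations have rank at most 1, by Edmonds' matching theorem [11]. Chvátal, Cook and Hartmann [7] proved rank lower bounds for stable set, set covering and set partitioning formulations. Singh and Talwar [20] studied how successive closures reduce the integrality gap when the columns have bounded size. For polytopes in $[0,1]^N$, the upper bounds of [3,12] were recently improved to $O(N^2)$ by Del Pia [10], matching a construction of Rothvoß and Sanità [17]. In terms of the number of rows, this gives an upper bound of $O(4^n)$. The stable set examples of [7] give a lower bound linear in $n$, and we know of no earlier lower bound that is superpolynomial in $n$.

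The number of rows is the natural parameter in column generation. In vehicle routing, for example, rows are customers and columns are routes, and a cut must assign a coefficient to every route that may be generated later. Rank 1 cuts have been very successful in this setting [13,15]. Pecin et al. [16] computed the rank 1 facets of $CSPP_=(n)$ for $n\le5$. Bulhões et al. [5] related the facets of the two complete polytopes and found infinite families of rank 1 facets. These works explore the first level of the Chvátal hierarchy of the complete polytopes. We ask how many levels it has.

Let $r_\le(n)$ and $r_=(n)$ be the ranks of $P_\le(\mathcal B)$ and $P_=(\mathcal B)$. They are the largest ranks of set packing and set partitioning relaxations with $n$ rows. Our main result is that, for all sufficiently large $n$,

$$\frac{\rho^n}{n^8}\le r_=(n)\le r_\le(n)\le n^2\rho^n,\qquad\text{where }\rho=\frac{3}{2^{2/3}}=1.8898\ldots$$

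The constant comes from $\binom{n}{\lfloor n/3\rfloor}=\Theta(\rho^n/\sqrt n)$.

The paper proceeds in three steps. First, we show that the rank equals the bit length of the largest facet coefficient up to a factor polynomial in $n$, and we bound this length in terms of the number of columns of size at most $n/3$ (Section 2). Second, we give an explicit construction showing that the rank is $\Omega(n^{k-2}/\log n)$ already for columns of size at most $k$, for each fixed $k\ge4$ (Section 3.1). Finally, we prove the lower bound for arbitrary columns, using techniques from fast matrix multiplication and packet routing (Section 3.2).

## 2. Properties

Logarithms are to base 2. A *packing* is a set of pairwise disjoint columns. The entry of a vector $a$ at column $S$ is written $a_S$ or $a(S)$. Let $\mathcal B_k$ be the family of all columns of size at most $k$, and let $r_\le(n,k)$ and $r_=(n,k)$ be the ranks of $P_\le(\mathcal B_k)$ and $P_=(\mathcal B_k)$.

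We use two standard facts.

- **(F1)** If $F$ is a face of a rational polytope $P$, then $F^{(t)}=P^{(t)}\cap F$ for all $t$ [19, Chapter 23].
- **(F2)** Taking closures commutes with appending coordinates that are affine functions, with integer coefficients, of the existing ones. This is immediate from the definition.

Deleting a column, or turning a row into an equation, amounts to passing to a face. Hence the complete relaxations have the largest ranks, and $r_=(n,k)\le r_\le(n,k)$.

The polytope $SPP_\le(\mathcal F)$ is full-dimensional and down-monotone. Each of its facets is therefore induced either by $\lambda_S\ge0$ or by a unique inequality $\alpha^T\lambda\le1$, where $0\le\alpha_S\le1$ for all $S$.

**Definition 1.** Scale a facet-inducing inequality of $SPP_\le(\mathcal F)$ so that its left-hand side coefficients are relatively prime integers. The largest of their absolute values is the *height* of the facet. The maximum height of a facet is denoted by $\Delta(\mathcal F)$.

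Lemmas 1 and 2 relate rank to height. The argument of Lemma 1 is well known. Bogart et al. [4] used it, with the matrices of Alon and Vũ [1], for general polytopes in the unit cube. Lemma 2 adapts the bit-scaling method of [3,12] so that the bound depends on the number of rows instead of the dimension.

**Lemma 1.** *If $P_\le(\mathcal F)$ has rank $t$, then $\Delta(\mathcal F)\le|\mathcal F|^t$.*

**Proof.** Let $N=|\mathcal F|$, and let $Ax\le b$ be an integral system describing a non-empty polytope in $\mathbb R^N$, with all entries of $A$ at most $K$ in absolute value. By LP duality, each of its cuts has the form $y^TAx\le\lfloor y^Tb\rfloor$, where $y^TA$ is integral and $y\ge0$ has at most $N$ non-zero entries. This cut is implied by $Ax\le b$ and the cut with multipliers $y-\lfloor y\rfloor$, whose coefficients are at most $NK$ in absolute value.

By induction, $P_\le(\mathcal F)^{(t)}$ has an integral description with left-hand side coefficients at most $N^t$ in absolute value. This description contains a positive multiple of every facet-inducing inequality. □

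**Lemma 2.** *Let $c\in\mathbb Z_+^{\mathcal F}$ have all entries smaller than $2^\ell$, and let $\beta$ be the maximum $c$-weight of a packing. Then $c^T\lambda\le\beta$ is valid after $2n(n+\ell)$ closures of $P_\le(\mathcal F)$. In particular, the rank of $P_\le(\mathcal F)$ is at most $2n(n+1+\log\Delta(\mathcal F))$.*

**Proof.** We show, by induction on $m+\ell$, that $2n(m+\ell)$ closures suffice when all columns lie in a set of $m\le n$ rows. The cases $m=0$ and $\ell=0$ are trivial. Otherwise, let $P=P_\le(\mathcal F)$ and $t=2n(m+\ell-1)$.

Let $c'=\lfloor c/2\rfloor$. By induction, $c'^T\lambda\le\beta/2$ on $P^{(t)}$. Since $\sum_S\lambda_S\le n$ on $P$, it follows that $c^T\lambda\le\beta+n$ on $P^{(t)}$.

The face $\lambda_S=1$ of $P$ is a copy of the packing relaxation of the columns disjoint from $S$, and these lie in $m-1$ rows. By induction, (F1) and (F2), every point of $P^{(t)}$ with a coordinate equal to 1 satisfies $c^T\lambda\le\beta$.

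Now suppose that $c^T\lambda\le\gamma$ is valid for $P^{(u)}$, where $u\ge t$ and $\gamma>\beta$ is an integer. Let $F$ be the possibly empty face of $P^{(u)}$ on which $c^T\lambda=\gamma$. Every coordinate is smaller than 1 on $F$, so $F'\subseteq\{0\}$. As $0\notin F$, we have $F'=\emptyset$. By (F1), $c^T\lambda<\gamma$ on $P^{(u+1)}$, and hence $c^T\lambda\le\gamma-1$ on $P^{(u+2)}$. Repeating this step $n$ times completes the induction. □

The next two lemmas bound the height of the facets of the complete polytope. A packing is *tight* for an inequality if its incidence vector satisfies the inequality with equality.

**Lemma 3.** *Let $\alpha^T\lambda\le1$ induce a facet of $CSPP_\le(n)$. Then $\alpha$ is the only solution of the system*

$$\begin{aligned}x_S&=0&&\text{for every column }S\text{ with }\alpha_S=0,\\ \textstyle\sum_{S\in\pi}x_S&=1&&\text{for every tight partition }\pi\text{ of }V\text{ into at most three columns.}\end{aligned}\tag{1}$$

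**Proof.** Every column $S$ belongs to a tight packing, since the facet is not the one induced by $\lambda_S\ge0$. Splitting a column of such a packing, as in [5, Lemma 2], shows that $\alpha_{S\cup S'}\ge\alpha_S+\alpha_{S'}$ for disjoint $S,S'$. So merging columns of a tight packing gives a tight packing.

Let $x$ solve (1). It suffices to prove that $\sum_{S\in\pi}x_S=1$ for every tight packing $\pi$, because these equations determine $\alpha$. If the rows left uncovered by $\pi$ form a non-empty set $S$, then $\alpha_S=x_S=0$ and we may add $S$ to $\pi$. Assume therefore that $\pi=\{S_1,\dots,S_m\}$ is a partition of $V$, and put $U_j=S_1\cup\dots\cup S_j$.

For $j\ge2$, both $\{U_{j-1},S_j,V\setminus U_j\}$ and $\{U_j,V\setminus U_j\}$ are tight partitions, once the empty set is omitted. Hence $x_{U_j}=x_{U_{j-1}}+x_{S_j}$, and so $\sum_jx_{S_j}=x_V=1$. □

**Lemma 4.** *Let $T$ be the number of columns of size at most $n/3$. Then $\log\Delta(\mathcal B)\le1+(n+3)T$.*

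**Proof.** Let $\alpha^T\lambda\le1$ induce a facet. Call a column *small* if its size is at most $n/3$, and *large* otherwise. Each equation of (1) involves at most three columns, of which at most two are large.

Let $Q=2^{n+3}$, and let $\|\cdot\|$ denote the distance to the nearest integer. By Dirichlet's theorem on simultaneous approximation, there is an integer $q$ with $1\le q\le Q^T$ such that $\theta=q\alpha$ satisfies $\|\theta_S\|\le1/Q$ for all small $S$.

Form a graph on the large columns by joining $S$ and $S'$ when they occur in a common equation. In that case $\|\theta_S+\theta_{S'}\|\le1/Q$. Mark $S$ when it is the only large column of some equation. In that case $\|\theta_S\|\le2/Q$.

Suppose that some component is bipartite and has no marked vertex. The vector equal to $1$ and $-1$ on its two sides, and to $0$ elsewhere, then solves the homogeneous version of (1), contradicting Lemma 3. So each large column $S$ falls in one of two cases.

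- A path of length at most $2^n-2$ joins $S$ to a marked vertex. Then $\|\theta_S\|\le2^n/Q$.
- A closed walk of odd length less than $2^{n+1}$ passes through $S$. The alternating sum along this walk gives $\|2\theta_S\|\le2^{n+1}/Q$.

Thus $\|2\theta_S\|\le1/4$ for every column $S$, small or large. Let $a_S$ be the integer nearest to $2\theta_S$. The left-hand side of any equation of (1) takes integer values at $a$ and at $2\theta$, and these values differ by at most $3/4$. Hence $a-2\theta$ solves the homogeneous system, and $a=2\theta$. So $2q\alpha$ is integral, and the height of the facet is at most $2q\le2Q^T$. □

## 3. Facets of high rank

We obtain facets of large height from weight vectors whose optimal packings impose a long chain of doublings.

**Definition 2.** Let $w\in\mathbb R^{\mathcal F}$. A vector $a\in\mathbb R^{\mathcal F}$ is *compatible* with $w$ if all packings of maximum $w$-weight have the same $a$-weight. We say that $w$ *forces the ratio* $2^M$ if there are columns $S_1,\dots,S_4$ with $w(S_3)\ne w(S_4)$ such that every compatible vector $a$ satisfies

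$$a(S_1)-a(S_2)=2^M\big(a(S_3)-a(S_4)\big).$$

**Lemma 5.** *Suppose that $\mathcal F\subseteq\mathcal B_k$ contains no singleton and that some $w\in\mathbb R^{\mathcal F}$ forces the ratio $2^M$. Then $\Delta(\mathcal F^*)\ge2^M$ for every family $\mathcal F^*\supseteq\mathcal F$, and $r_=(n,k)\ge M/\log|\mathcal B_k|$.*

**Proof.** Extend $w$ to $\mathcal F^*$ by zeros. The optimal packings of $\mathcal F$ remain optimal. By LP duality, $w$ is a non-negative combination of the outer normals of the facets of $SPP_\le(\mathcal F^*)$ that contain the optimal face. One of these normals, say $a$, has $a(S_3)\ne a(S_4)$. Scale it so that its entries are relatively prime integers. Its restriction to $\mathcal F$ is compatible with $w$, so $|a(S_1)-a(S_2)|\ge2^M$. Since $a\ge0$ or $a\le0$, this facet has height at least $2^M$.

Now let $\mathcal F^*$ be $\mathcal B_k$ without its singletons. The singleton variables of $P_=(\mathcal B_k)$ are the slack variables of $P_\le(\mathcal F^*)$. By (F2) the two polytopes have the same rank, and Lemma 1 gives the second claim. □

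### 3.1. Columns of bounded size

The polytope $P_=(\mathcal B_k)$ is the usual relaxation of the vehicle routing problem with unit demands, capacity $k$ and an unlimited fleet, when one elementary route is kept for each feasible set of customers. For fixed $k$, its rank grows like a power of $n$ whose exponent differs from $k$ by a bounded amount.

**Theorem 1.** *Let $k\ge4$ and suppose that $q=\lfloor(n-3)/(3k-6)\rfloor\ge2$. Then*

$$\frac{q^{k-2}-3}{k\log n}\le r_=(n,k)\le r_\le(n,k)\le2n^{k+1}\log n.$$

**Proof.** Let $N=|\mathcal B_k|\le n^k$. The coefficients of a facet $\alpha^T\lambda\le1$ solve a non-singular $N\times N$ binary system with at most $n$ ones per equation. Cramer's rule and Hadamard's inequality give $\Delta(\mathcal B_k)\le n^{N/2}$, and the upper bound follows from Lemma 2.

For the lower bound, let $d=k-2$ and $X=\{1,\dots,d\}\times\{1,\dots,q\}$. A *word* is a subset of $X$ with exactly one element for each first coordinate. List all words as $W_0,\dots,W_m$, where $m=q^d-1$, in Gray code order, so that $W_i\setminus W_{i+1}$ consists of a single element $x_i$. The only words contained in $W_i\cup W_{i+1}$ are $W_i$ and $W_{i+1}$.

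We use the $3dq+3\le n$ rows $(X\times\{0,1,2\})\cup\{y_0,y_1,z\}$ and the following columns, where $b\in\{0,1\}$:

- $F_x=\{x\}\times\{0,1,2\}$, of weight 1, for $x\in X$;
- $L_i^b=(W_i\times\{b\})\cup\{y_{(i+b)\bmod2}\}$, of weight $2^{-i-1}$, for $0\le i\le m$;
- $H_i^b=(W_{i+1}\times\{2\})\cup\{(x_i,1-b),z\}$, of weight $d+2-2^{-i-1}$, for $0\le i<m$.

All of them have size between 3 and $k$. We claim that every packing has weight at most $|X|+1$. A packing contains at most two $L$-columns, of total weight at most 1, and at most one $H$-column. If it contains no $H$-column, the claim is clear.

Suppose that it contains $H_i^b$. This excludes the $d+1$ columns $F_x$ with $x\in W_i\cup W_{i+1}$, so the $H$- and $F$-columns weigh at most $|X|+1-2^{-i-1}$ together. An $L$-column with index outside $\{i,i+1\}$ excludes a further $F$-column, and the claim then follows. Otherwise, the only available $L$-columns are $L_i^b$, $L_{i+1}^0$ and $L_{i+1}^1$. The first meets $L_{i+1}^b$, because $d\ge2$, and shares a row $y_0$ or $y_1$ with $L_{i+1}^{1-b}$. So the $L$-columns weigh at most $2^{-i-1}$, which proves the claim.

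Take $H_i^b$ and all $F_x$ with $x\notin W_i\cup W_{i+1}$. Adding either $L_i^b$ or the pair $L_{i+1}^0,L_{i+1}^1$ gives a packing of weight $|X|+1$. Hence every compatible vector $a$ satisfies

$$a(L_i^0)=a(L_i^1)=a(L_{i+1}^0)+a(L_{i+1}^1),\qquad0\le i<m.$$

It follows that $a(L_i^0)=2a(L_{i+1}^0)$ for $i\le m-2$, and so

$$a(L_0^0)-a(L_1^0)=2^{m-2}\big(a(L_{m-2}^0)-a(L_{m-1}^0)\big).$$

Lemma 5 applies with $M=m-2=q^d-3$. □

### 3.2. Arbitrary columns

To match Lemma 4, we need nearly as many doublings as there are columns of size $n/3$. We obtain them from partitions into three equal parts, each of which acts as an addition. Lemmas 6 and 7 show how to connect these additions using $O(\log n)$ extra rows. Lemmas 8 and 9 select many partitions in such a way that all other partitions formed from their parts can be made non-optimal.

Let $U$ be a set with $3m$ elements. A *walk* is a sequence of $2m+1$ subsets of $U$ of size $m$ in which the union of any two consecutive sets has at most $m+1$ elements. The next lemma is an instance of Valiant's two-phase routing [22].

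**Lemma 6.** *For every permutation $\sigma$ of the $m$-subsets of $U$, there are walks $\omega_A$ from $A$ to $\sigma(A)$, one for each $m$-subset $A$, such that no set lies on more than $12(m+1)$ of them.*

**Proof.** Independently for each $A$, choose a uniformly random $m$-subset $A^*$. Go from $A$ to $A^*$, and then from $A^*$ to $\sigma(A)$, by exchanging one element at a time. Choose each half uniformly among the shortest possibilities, and pad it to $m$ steps by repeating $A^*$.

By symmetry, the expected number of first halves through a set $W$ does not depend on $W$, so it is at most $m+1$. A sum of independent indicators with mean at most $\nu$ reaches $6\nu$ with probability at most $2^{-6\nu}$ [14, Theorem 4.4]. The same reasoning applies to the second halves, because $\sigma$ is a bijection. The conclusion thus fails with probability at most $2\cdot2^{3m}\cdot2^{-6(m+1)}<1$. □

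**Lemma 7.** *Let $m$ be sufficiently large, let $\mathcal G$ be a non-empty family of $m$-subsets of $U$, and let $v:\mathcal G\to\mathbb R$ satisfy $v(A)+v(B)+v(C)\le0$ whenever $A,B,C\in\mathcal G$ partition $U$. Then there are a family $\mathcal F$ without singletons on at most $3m+4\log m$ rows, weights $w\in\mathbb R^{\mathcal F}$, a number $\eta>0$, and columns $\hat A\in\mathcal F$ with $w(\hat A)=1/3+\eta v(A)$ for $A\in\mathcal G$, such that every vector $a$ compatible with $w$ has the following properties:*

*(i) $a(\hat A)=a(\hat B)$ whenever $v(A)=v(B)$;*

*(ii) $a(\hat A)+a(\hat B)+a(\hat C)$ has the same value for all partitions of $U$ into $A,B,C\in\mathcal G$ with $v(A)+v(B)+v(C)=0$.*

**Proof.** Choose $\eta$ so that $\bar v=1/3+\eta v$ takes its values in $(0,1/2)$. Let $\sigma$ permute each level set of $v$ in a single cycle and fix all $m$-subsets outside $\mathcal G$. Take the walks $\omega_A$, $A\in\mathcal G$, given by Lemma 6.

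Say that a walk $\omega$ *sees* another walk if some set of the latter is contained in the union of two consecutive sets of $\omega$. Each walk sees at most $2m\cdot(m+1)\cdot12(m+1)$ others. A digraph with out-degrees at most $K$ has a proper coloring with $2K+1$ colors. So the walks can be colored with $O(m^3)$ colors in such a way that no walk sees another of its own color.

Let $R$ be a set of $\lfloor4\log m\rfloor-6$ new rows. It has $\Omega(m^4/\sqrt{\log m})$ subsets of size $\lfloor|R|/2\rfloor$, so each color can be given its own subset of this size. Let $R_A$ be the subset given to the color of $\omega_A$. Add six more rows, $Y=\{y_1,y_2,y_3\}$ and $Z=\{z_1,z_2,z_3\}$.

For each $A\in\mathcal G$, create the following *light* columns, all of weight $\bar v(A)$:

- the *terminal columns* $A\cup\{y_b,z_b\}$, for $b=1,2,3$, the first of which is $\hat A$;
- the *walk columns* $W\cup Y\cup R_A$, for every set $W$ on $\omega_A$.

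Two walks through the same set have different colors, so these weights are well defined. The *cells* of $A$ are the sets

- $W\cup W'\cup Y\cup R_A$, for consecutive sets $W,W'$ of $\omega_A$;
- $E\cup Y\cup Z\cup R_A$, for $E\in\{A,\sigma(A)\}$.

Every light column contained in a cell of $A$ has weight $\bar v(A)$. Indeed, if a walk column of $A'\ne A$ were contained in the cell, then $R_{A'}=R_A$ and $\omega_A$ would see $\omega_{A'}$, contrary to the coloring. A terminal column can only be contained in a cell of the second kind. It then belongs to $E$, and $v(E)=v(A)$. Each cell of $A$ contains a walk column of $A$, so the cell determines $A$.

For every cell of $A$, create a *heavy* column of weight $1-\bar v(A)$, namely the complement of the cell in $U\cup R\cup Y\cup Z$. This completes the definition of $\mathcal F$ and $w$.

A light column has $m$ rows in $U$, and a heavy column has at least $2m-1$. So a packing that contains a heavy column has at most one other column, which is light and lies in the corresponding cell. Such a pair has weight exactly 1. A packing with no heavy column has at most three columns. If it has at most two, its weight is less than 1. If it has three, they are terminal columns, because a walk column meets every light column in $Y$. Their parts in $U$ then partition $U$, and their total weight is at most 1 by hypothesis. The maximum weight of a packing is therefore 1.

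Let $a$ be compatible with $w$. Two light columns in a common cell form optimal packings with the same heavy column, so they have the same $a$-value. Following the cells along $\omega_A$, we find that all terminal columns of $A$ and of $\sigma(A)$ have the same $a$-value. This proves (i). For a partition as in (ii), the columns $A\cup\{y_1,z_1\}$, $B\cup\{y_2,z_2\}$ and $C\cup\{y_3,z_3\}$ form an optimal packing. This proves (ii). □

We construct $\mathcal G$ with the hashing method of Coppersmith and Winograd [9]. The constant $\rho$ is known in that context as the capacity of uniquely solvable puzzles [8].

Let $U_0$ be a set with $3s$ elements. A *triple* is an ordered partition $(A,B,C)$ of $U_0$ into three sets of size $s$. Two distinct triples are *neighbors* if they agree in one position. Put $G=\binom{3s}{s}$ and $D=\binom{2s}{s}$. There are $GD$ triples, and each has fewer than $3D$ neighbors. Fix a prime $p$ with $48D\le p\le96D$ and let $\mu=GD/p^2$. Note that $\mu\to\infty$ as $s\to\infty$.

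A *hash* consists of elements $\xi',\xi''$ and $\xi_u$, $u\in U_0$, of the field $\mathbb F_p$. Writing $\xi(S)=\sum_{u\in S}\xi_u$, it defines

$$f_1(A)=\xi'+\xi(A),\qquad f_2(B)=\xi''+\xi(B),\qquad f_3(C)=\tfrac12\big(\xi'+\xi''+\xi(U_0\setminus C)\big).$$

Every triple satisfies

$$f_1(A)+f_2(B)=2f_3(C).\tag{2}$$

A triple has *value* $g$ if $f_1(A)=f_2(B)=g$, in which case $f_3(C)=g$ too. A triple of value $g$ is *isolated* if none of its neighbors has value $g$.

**Lemma 8.** *For sufficiently large $s$, there is a list of $2s+7$ hashes such that, for every $g\in\mathbb F_p$, some hash in the list has at least $\mu/4$ isolated triples of value $g$.*

**Proof.** Fix $g$ and choose a hash uniformly at random. Conditionally on the $\xi_u$, a triple $(A,B,C)$ has value $g$ with probability $p^{-2}$. A different triple $(A',B',C')$ then has value $g$ if and only if $\xi(A)=\xi(A')$ and $\xi(B)=\xi(B')$.

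The coefficient vectors $\chi_A-\chi_{A'}$ and $\chi_B-\chi_{B'}$ of these two equations have entries in $\{0,\pm1\}$ and are not both zero. They are not equal, since a common entry $+1$ would give an element of $A\cap B$. So they are linearly dependent exactly when one of them or their sum is zero, that is, when the triples are neighbors. Two distinct triples therefore both have value $g$ with probability $p^{-3}$ if they are neighbors, and $p^{-4}$ otherwise.

Consequently, the expected number of ordered pairs of neighbors of value $g$ is at most $3D\mu/p\le\mu/16$. By Markov's inequality, there are more than $\mu/4$ such pairs with probability at most $1/4$. The number of triples of value $g$ has mean $\mu$ and variance at most $\mu+\mu/16\le2\mu$. By Chebyshev's inequality, it is less than $\mu/2$ with probability at most $8/\mu\le1/4$.

So there are at least $\mu/4$ isolated triples of value $g$ with probability at least $1/2$. Among $2s+7$ independent hashes, the probability that all fail for some $g$ is at most $p\,2^{-2s-7}<1$. □

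**Lemma 9.** *Let $s$ be sufficiently large and $L=\lfloor\mu/16\rfloor$. For some $m$ with $s\le m\le s+\log s+5$, one can select $4pL$ ordered partitions of a $3m$-set $U$ into three $m$-sets, grouped in classes $h=0,\dots,p-1$ of $4L$ partitions each, with the following properties:*

*(i) the $12pL$ parts are distinct;*

*(ii) if three of these parts partition $U$, then either they form a selected partition, or they are a first part from class $h+d$, a second part from class $h-d$ and a third part from class $h$, for some $h$ and some even integer $d\ne0$.*

**Proof.** For each $h$, choose a hash from the list of Lemma 8 with at least $4L$ isolated triples of value $\lfloor h/2\rfloor$, and put $4L$ of these triples in class $h$. The *label* of the class is the pair formed by the index of this hash and the parity of $h$.

Encode the $4s+14$ possible labels by distinct vectors $\tau\in\{0,1\}^t$ with $\tau_1=0$, where $t=1+\lceil\log(4s+14)\rceil\le\log s+5$. Let $m=s+t$ and $U=U_0\cup(\mathbb Z_3\times\{1,\dots,t\})$. For $b=1,2,3$, extend the $b$-th part of each triple in a class with label $\tau$ by the elements $(b+\tau_i,i)$, $1\le i\le t$. The extended triples are the selected partitions of $U$.

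The new elements of a part determine its position $b$ and its label. Applying the function $f_b$ of the corresponding hash to its elements in $U_0$ gives $\lfloor h/2\rfloor$, and hence $h$. Two triples of one class never agree in a position, because they are isolated. This proves (i).

Suppose that three parts partition $U$. The elements with $i=1$ show that they occupy three different positions. Let $\tau,\tau',\tau''$ be their labels. For each $i$, the residues $1+\tau_i$, $2+\tau'_i$ and $3+\tau''_i$ are distinct, so $\tau_i+\tau'_i+\tau''_i\equiv0\pmod3$. Hence $\tau=\tau'=\tau''$.

Let $h_1,h_2,h_3$ be the classes of the three parts, in order of position, and let $g_b=\lfloor h_b/2\rfloor$. These classes use the same hash, so (2) gives $g_1+g_2\equiv2g_3\pmod p$. Both sides lie in $\{0,\dots,p-1\}$, so they are equal. The classes also have the same parity. Thus $(h_1,h_2,h_3)=(h+d,h-d,h)$ with $d$ even.

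If $d=0$, the three parts restrict to a triple of value $\lfloor h/2\rfloor$. This triple agrees in one position with each of the isolated triples from which the parts came, so it equals each of them. This proves (ii). □

It remains to choose the weights. We use quadratic terms to make the partitions with $d\ne0$ non-optimal, a device that comes from Strassen's tensor degenerations [21]. Here these terms are staggered, so that consecutive classes share weights and the chain of doublings can pass from each class to the next.

**Theorem 2.** *Let $\rho=3/2^{2/3}$. For all sufficiently large $n$,*

$$\frac{\rho^n}{n^7}\le\log\Delta(\mathcal B)\le n\rho^n\qquad\text{and}\qquad\frac{\rho^n}{n^8}\le r_=(n)\le r_\le(n)\le n^2\rho^n.$$

**Proof.** In Lemma 4 we have $T\le2\binom{n}{\lfloor n/3\rfloor}=O(\rho^n/\sqrt n)$. The upper bounds follow from Lemmas 4 and 2.

For the lower bounds, apply Lemma 9 with $s=\lfloor(n-7\log n)/3\rfloor-5$, so that $3m+4\log m\le n$. Let $\mathcal G$ be the family of parts of the selected partitions, and put $M=pL$. Then

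$$M\ge\frac{p\mu}{32}\ge\frac{G}{3072}=\Omega\big(\rho^n\,n^{-7\log\rho-1/2}\big).$$

Since $7\log\rho+1/2<6.93$, we have $M\ge\rho^n/n^7$ for large $n$.

Split class $h$ into $L$ groups of four partitions, indexed by $e=hL+1,\dots,(h+1)L$. In group $e$, put $\delta=2^{-e}$ and assign to the four partitions the pairs

$$(x,y)=(2\delta,0),\quad(\delta,\delta),\quad(\delta,0),\quad(0,\delta).$$

For a partition $(A,B,C)$ of class $h$ with pair $(x,y)$, define

$$v(A)=-h^2+x,\qquad v(B)=-(h+1)^2+y,\qquad v(C)=h^2+(h+1)^2-x-y.$$

By Lemma 9(i), this defines a function on $\mathcal G$, and its sum on each selected partition is 0. Note that $0\le x\le1$ and $0\le y\le1/2$. By Lemma 9(ii), the sum of $v$ on any other partition of $U$ into members of $\mathcal G$ is at most

$$-(h+d)^2-(h-d+1)^2+h^2+(h+1)^2+\tfrac32=-2d(d-1)+\tfrac32.$$

This is negative, because $d$ is even and non-zero. So Lemma 7 applies, and gives a family $\mathcal F$ on at most $n$ rows with weights $w$.

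Let $a$ be compatible with $w$. By Lemma 7(i), there is a function $\phi$ with $a(\hat A)=\phi(v(A))$ for all $A\in\mathcal G$. Write

$$\psi_h(x)=\phi(-h^2+x)-\phi(-h^2).$$

Consider a group of class $h$. The third parts of its first two partitions have the same $v$-value, and so do the third parts of its last two. Lemma 7(ii) therefore gives

$$\psi_h(2\delta)=\psi_h(\delta)+\psi_{h+1}(\delta)\qquad\text{and}\qquad\psi_h(\delta)=\psi_{h+1}(\delta).$$

Hence $\psi_h(2\delta)=2\psi_h(\delta)=2\psi_{h+1}(\delta)$. The $L$ groups of class $h$ together yield

$$\psi_h(2^{-hL})=2^L\,\psi_{h+1}(2^{-(h+1)L}).$$

Chaining these equations for $h=0,\dots,p-1$, we obtain

$$\phi(1)-\phi(0)=2^M\big(\phi(-p^2+2^{-M})-\phi(-p^2)\big).$$

The four arguments of $\phi$ are values of $v$, and the last two are distinct. So $w$ forces the ratio $2^M$. Lemma 5 with $k=n$ gives $\log\Delta(\mathcal B)\ge M$ and $r_=(n)\ge M/n$. □

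## 4. Conclusions

Up to polynomial factors, the complete set packing and set partitioning relaxations have Chvátal rank $\rho^n$. In particular, no collection of cuts whose rank is polynomial in $n$ describes either complete polytope for large $n$. Some facets cannot be handled explicitly by a pricing algorithm in polynomial space, since a single coefficient has exponentially many bits.

These statements concern the whole polytope. For a single packing objective with non-negative $\ell$-bit integer weights, Lemma 2 shows that $2n(n+\ell)$ rounds always close the gap.

Disjunctive cuts behave very differently. On $P_=(\mathcal F)$, each Ryan–Foster branching quantity $\sum_{S\supseteq\{i,j\}}\lambda_S$ lies in $[0,1]$, and a point at which all these quantities are integral is itself integral [18]. Taking the convex hull of the two corresponding faces, for one pair $\{i,j\}$ after another, therefore gives the integer hull in $\binom n2$ steps [2]. On the complete set partitioning relaxation, split cuts thus need at most $\binom n2$ rounds, while Chvátal–Gomory cuts need exponentially many.

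The exact polynomial factor in Theorem 2 and the exact exponent of $n$ in Theorem 1 remain open.

## References

[1] N. Alon, V.H. Vũ, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, J. Combin. Theory Ser. A 79 (1997) 133–160.

[2] E. Balas, Disjunctive programming: Properties of the convex hull of feasible points, Discrete Appl. Math. 89 (1998) 3–44.

[3] A. Bockmayr, F. Eisenbrand, M. Hartmann, A.S. Schulz, On the Chvátal rank of polytopes in the 0/1 cube, Discrete Appl. Math. 98 (1999) 21–27.

[4] T. Bogart, A. Raymond, R.R. Thomas, Small Chvátal rank, Math. Program. 124 (2010) 45–68.

[5] T. Bulhões, A. Pessoa, F. Protti, E. Uchoa, On the complete set packing and set partitioning polytopes: Properties and rank 1 facets, Oper. Res. Lett. 46 (2018) 389–392.

[6] V. Chvátal, Edmonds polytopes and a hierarchy of combinatorial problems, Discrete Math. 4 (1973) 305–337.

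[7] V. Chvátal, W. Cook, M. Hartmann, On cutting-plane proofs in combinatorial optimization, Linear Algebra Appl. 114/115 (1989) 455–499.

[8] H. Cohn, R. Kleinberg, B. Szegedy, C. Umans, Group-theoretic algorithms for matrix multiplication, in: Proc. 46th FOCS, 2005, pp. 379–388.

[9] D. Coppersmith, S. Winograd, Matrix multiplication via arithmetic progressions, J. Symbolic Comput. 9 (1990) 251–280.

[10] A. Del Pia, A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube, 2026, arXiv:2609.32210.

[11] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, J. Res. Natl. Bur. Stand. 69B (1965) 125–130.

[12] F. Eisenbrand, A.S. Schulz, Bounds on the Chvátal rank of polytopes in the 0/1-cube, Combinatorica 23 (2003) 245–261.

[13] M. Jepsen, B. Petersen, S. Spoorendonk, D. Pisinger, Subset-row inequalities applied to the vehicle-routing problem with time windows, Oper. Res. 56 (2008) 497–511.

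[14] M. Mitzenmacher, E. Upfal, Probability and Computing, Cambridge University Press, 2005.

[15] D. Pecin, A. Pessoa, M. Poggi, E. Uchoa, Improved branch-cut-and-price for capacitated vehicle routing, Math. Program. Comput. 9 (2017) 61–100.

[16] D. Pecin, A. Pessoa, M. Poggi, E. Uchoa, H. Santos, Limited memory rank-1 cuts for vehicle routing problems, Oper. Res. Lett. 45 (2017) 206–209.

[17] T. Rothvoß, L. Sanità, 0/1 polytopes with quadratic Chvátal rank, Oper. Res. 65 (2017) 212–220.

[18] D.M. Ryan, B.A. Foster, An integer programming approach to scheduling, in: A. Wren (Ed.), Computer Scheduling of Public Transport, North-Holland, 1981, pp. 269–280.

[19] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

[20] M. Singh, K. Talwar, Improving integrality gaps via Chvátal–Gomory rounding, in: Proc. APPROX-RANDOM, 2010, pp. 366–379.

[21] V. Strassen, Degeneration and complexity of bilinear maps: Some asymptotic spectra, J. Reine Angew. Math. 413 (1991) 127–180.

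[22] L.G. Valiant, A scheme for fast parallel communication, SIAM J. Comput. 11 (1982) 350–361.
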